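\documentclass{article}

\usepackage[numbers]{natbib}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\independence}{\mathcal{I}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\rnd}{\mathrm{rnd}}
\newcommand{\best}{c^\star}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\title{A Tight Trade-off between Attacks and Random Failures\\
for Resilient Submodular Maximization with Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

In resilient submodular maximization, a planner selects a set, such as one
action for each robot in a team, and then loses some of its
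elements~\citep{orlin,bogunovic,tzoumas}.
\citet{corah} shows that the \emph{myopic} algorithm, which ranks elements by
their individual values, guarantees a fraction $1-\nu$ of the optimum against
worst-case removals, where $\nu$ is the curvature of the objective.\footnote{%
  \citet{zhou} give a version of this analysis for multi-robot planning.
  In their simulations, a partly greedy planner outperforms the myopic one.
}
That paper closes by suggesting that a less myopic algorithm may do better in
practice when the number of removals is uncertain or the removals are not
adversarial.

This note determines how much better an algorithm can be \emph{guaranteed} to do
under an unknown number of random removals.
The answer depends on how much protection against attacks it gives up.
An algorithm that always retains the factor $1-\nu$ against attacks cannot
guarantee more than $1-\nu$ against random removals, even with unlimited
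computation.
If the factor against attacks may fall to $(1-\nu)^2$, the best expected factor
against random removals rises to $\nu/\ln\frac{1}{1-\nu}$, and no further
sacrifice helps.
We find the entire curve between these two points.

Throughout, $f:2^\Omega\to\mathbb{R}$ is normalized, monotonic, and submodular,
with $f(x)>0$ for all $x\in\Omega$.
We write $f(x\mid S)=f(S+x)-f(S)$.

\begin{definition}[Curvature~\citep{conforti}]
  The function $f$ has curvature at most $\nu$ if
  \begin{align}
    f(x\mid S)\geq(1-\nu)f(x)
    \quad\text{for all } S\subseteq\Omega \text{ and } x\notin S.
    \label{eq:curvature}
  \end{align}
  Its curvature is the least such $\nu$.
\end{definition}

Let $(\Omega,\independence)$ be a matroid of rank $k\geq1$.
For a base $A$ and an integer $0\leq\alpha<k$, the values that remain after an
attack and after random failures are
\begin{align*}
  \adv_\alpha(A)=\min_{B\subseteq A,\ |B|\leq\alpha}f(A\setminus B),
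  \qquad
  \rnd_\alpha(A)=\binom{k}{\alpha}^{-1}
  \sum_{B\subseteq A,\ |B|=\alpha}f(A\setminus B).
\end{align*}
Their maxima over bases are $\adv^\star_\alpha$ and $\rnd^\star_\alpha$.
Each benchmark therefore knows both the number and the kind of removals.

\begin{problem}[Resilience to attacks and random failures]
  \label{problem:both}
  Choose a base $A$, possibly at random, so that for every $0\leq\alpha<k$,
  \begin{align}
    \E[\rnd_\alpha(A)]&\geq c\cdot\rnd^\star_\alpha,
    \label{eq:random}\\
    \adv_\alpha(A)&\geq d\cdot\adv^\star_\alpha
    \quad\text{with probability one.}
    \label{eq:attack}
  \end{align}
  Such a choice is called $(c,d)$-resilient.\footnote{%
    Averaging \eqref{eq:random} over $\alpha$ gives the same factor $c$ when
    elements fail independently with a common, unknown probability.
    Our impossibility results hold in that model as well.
  }
\end{problem}

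\noindent
The myopic algorithm is $(1-\nu,1-\nu)$-resilient.
For $0<\nu<1$ and $0\leq d\leq1-\nu$, we show that the supremum of the factors
$c$ that can be guaranteed together with $d$ is
\begin{align}
  \best(d)=
  \begin{cases}
    \dfrac{\nu}{\ln\frac{1}{1-\nu}}, & 0\leq d\leq(1-\nu)^2,\\[3ex]
    \dfrac{\nu}{\ln\frac{1-\nu}{d}+\frac{d}{(1-\nu)^2}-1},
      & (1-\nu)^2\leq d\leq1-\nu.
  \end{cases}
  \label{eq:frontier}
\end{align}
For instance, with $\nu=0.9$, the choices $d=0.1,\ 0.05,\ 0.02,\ 0.01$ give
$\best\approx0.10,\ 0.19,\ 0.34,\ 0.39$.
Theorem~\ref{thm:limit} constructs coverage problems that rule out every larger
factor, with no complexity assumption.
Theorem~\ref{thm:algorithm} comes within any $\epsilon>0$ of
\eqref{eq:frontier} on every matroid, using a randomized algorithm whose running
time is polynomial in $|\Omega|$, $1/\epsilon$, and $1/(1-\nu)$.

We know of no earlier factor better than $1-\nu$ for \eqref{eq:random} that
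depends only on curvature and holds for all $\alpha$ at once.
If elements fail independently with a \emph{known} probability and attacks are
ignored, the algorithm of \citet{sviridenko} gives $1-\nu/e-\epsilon$.
\citet{chen} and \citet{kawase} use multiplicative weights to approximate the
best mixed strategy against several submodular objectives, losing a factor of
$1-1/e$.
We use that framework too, but must identify the worst-case value of the game
and reach it without this loss.
Hedging over an unknown scale also produces logarithmic ratios in online
search~\citep{elyaniv} and in matching with an unknown cardinality
bound~\citep{matuschke}, and the weights in our example follow the equalizing
idea from online search.

\section{Approach}

The algorithm has two parts.
A local search responds to a given distribution over the number of survivors, and
an outer loop adjusts that distribution until every number is served well.
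Both access $f$ and $\independence$ through oracles.

Delete all elements that belong to no base.
Let $w(S)=\sum_{x\in S}f(x)$, and let $G$ be the myopic base, which maximizes
$w$.
For the algorithm and its analysis, scale $f$ so that $w(G)=1$.
Define
\begin{align*}
  \theta=1-\nu,
  \qquad
  \kappa=\frac{\theta^2}{\max\{d,\theta^2\}}\in[\theta,1].
\end{align*}
Following \citet{sviridenko}, we split off a modular part and write
$f=\theta w+\nu g$.
By \eqref{eq:curvature}, $g$ is normalized, monotonic, and submodular, and
$g(x)=f(x)$ for all $x$.
For a base $A$ and $1\leq s\leq k$, let $S$ be a uniformly random $s$-subset of
$A$, and set
\begin{align*}
  y_s(A)=\frac{k}{s}\,\E[g(S)],
  \qquad
  Z_s(A)=\theta w(A)+\nu y_s(A)=\frac{k}{s}\,\rnd_{k-s}(A).
\end{align*}

The local search takes a probability vector
$\lambda=(\lambda_1,\ldots,\lambda_k)$ and a number $r$ of survivors.
It competes with the base that is optimal for $r$ survivors.
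Let
\begin{align*}
  P_r=\sum_{s=1}^k\lambda_s\frac{r}{r+s},
  \qquad
  m_r=\min\{\kappa,\ \theta+\nu P_r\},
  \qquad
  \mu_s=\frac{m_r-\theta}{\nu P_r}\cdot\lambda_s\frac{r}{r+s}.
\end{align*}
With $|\mu|=\sum_s\mu_s$, these nonnegative weights satisfy
\begin{align}
  |\mu|\leq1,
  \qquad
  \theta+\nu|\mu|=m_r\leq\kappa,
  \qquad
  \mu_s\Bigl(1+\frac{s}{r}\Bigr)\leq\lambda_s.
  \label{eq:weights}
\end{align}
Algorithm~\ref{alg:search} improves the potential
\begin{align*}
  \Phi(A)=\theta w(A)+\nu\sum_{s=1}^k\mu_s y_s(A)
\end{align*}
by single exchanges.\footnote{%
  The exchange analysis goes back to \citet{fisher}.
  Guiding the search by a potential other than the objective follows
  \citet{filmus}.
}
After each exchange, a repair step replaces elements whose individual values are
too small to withstand an attack.
The cap $\kappa$ ensures that this repair never decreases $\Phi$.

\begin{algorithm}[ht]
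  \caption{$\textsc{Search}(\lambda,r)$}\label{alg:search}
  \begin{algorithmic}[1]
    \State $A\gets G$
    \While{some base $A-a+b$ has estimated gain $\Phi(A-a+b)-\Phi(A)$ above
      $2\eta$}
      \State $A\gets A-a+b$
      \State $z(x)\gets f(x)$ for $x\in A$, and
        $z(x)\gets(\theta/\kappa)f(x)$ for $x\notin A$
      \State $A\gets$ a base of maximum $z$-weight, chosen greedily
        \Comment{repair}\label{line:repair}
    \EndWhile
    \State \Return $A$
  \end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:hedge} is the outer loop.
The optimal values $\max_AZ_s(A)$ are unknown, so it maintains upper bounds
$V_s$ and lowers a bound whenever the search shows it to be too large.
For an accuracy $\epsilon\in(0,1)$, the parameters are
\begin{align*}
  \delta=\frac{\epsilon}{4},
  \qquad
  \eta=\frac{\delta\theta^2}{8k},
  \qquad
  T=\Bigl\lceil\frac{\ln(2k)}{\delta^2}\Bigr\rceil.
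\end{align*}
All estimates are obtained by sampling, to additive accuracy $\eta$.

\begin{algorithm}[ht]
  \caption{Hedging over the number of survivors}\label{alg:hedge}
  \begin{algorithmic}[1]
    \State $\tau\gets1$; \ $V_s\gets1$ and $L_s\gets0$ for $s=1,\ldots,k$
    \While{$\tau\leq T$}
      \State form probability vectors $p_s\propto e^{-\delta L_s}$ and
        $\lambda_s\propto p_s/V_s$
      \State $r\gets\argmax_{1\leq j\leq k}m_jV_j$
      \State $A\gets\textsc{Search}(\lambda,r)$
      \State $\widehat Z_s\gets$ an estimate of $Z_s(A)$, clipped to $[0,V_s]$,
        for each $s$
      \If{$\sum_s\lambda_s\widehat Z_s\geq(1-\delta)m_rV_r$}
        \State $A_\tau\gets A$; \ $L_s\gets L_s+\widehat Z_s/V_s$ for each $s$;
          \ $\tau\gets\tau+1$ \Comment{accept}
      \Else
        \State $V_r\gets(1-\delta/2)V_r$ \Comment{reject}
      \EndIf
    \EndWhile
    \State \Return one of $A_1,\ldots,A_T$, uniformly at random
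  \end{algorithmic}
\end{algorithm}

\section{Analysis}

Both halves of the analysis lead to the same integral.
Define
\begin{align}
  \varphi(t)=\frac{1}{\min\{\kappa,\ \theta+\nu t\}},
  \qquad\text{so that}\qquad
  \int_0^1\varphi(t)\,dt
  =\frac{1}{\nu}\Bigl(\ln\frac{\kappa}{\theta}+\frac{1}{\kappa}-1\Bigr)
  =\frac{1}{\best(d)}.
  \label{eq:integral}
\end{align}

We use two facts about matroids.
By \citet{gale}, the $i$th largest weight in a greedily chosen base is at least
the $i$th largest weight in any other base, for every $i$.
By \citet{brualdi}, any two bases $A$ and $O$ admit a bijection $\pi:A\to O$
that fixes $A\cap O$ and makes $A-a+\pi(a)$ a base for every $a\in A$.

Let $\omega_1\geq\dots\geq\omega_k$ be the individual values of the elements of
$G$.
Since $f\leq w$, the first fact gives
\begin{align}
  \adv^\star_\alpha\leq\sum_{i>\alpha}\omega_i,
  \qquad
  \rnd^\star_\alpha\leq\frac{k-\alpha}{k}\sum_{i=1}^k\omega_i.
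  \label{eq:benchmarks}
\end{align}

The first result is the limit on any improvement.

\begin{theorem}[Limit on performance]
  \label{thm:limit}
  Let $0<\nu<1$, $0\leq d\leq1-\nu$, and $c>\best(d)$.
  There is an instance of Prob.~\ref{problem:both}, with a weighted coverage
  objective of curvature $\nu$, on which no distribution over bases is
  $(c,d)$-resilient.
  The matroid may be either uniform or a partition matroid with one choice per
  block.
  This holds even if \eqref{eq:attack} is required for only one known value of
  $\alpha$.
\end{theorem}

\begin{proof}
  The example has several types of elements.
  Types with larger individual values become redundant with fewer survivors, so
  each type is best for a different number of random failures.
  The types with the smallest values are vulnerable to attack.

  \emph{The instance.}
  Take integers $N\geq1$ and $M\geq2$, to be fixed later, and let
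  $\kappa'=\kappa+1/N$ and $k=M^{2N+4}$.
  For $i=0,\ldots,N$, define
  \begin{align*}
    h_i=\theta+\frac{\nu i}{N},
    \qquad
    u_i=\frac{1}{\min\{\kappa',h_i\}}\leq\frac{1}{\theta},
    \qquad
    s_i=M^{2i+1},
    \qquad
    n_i=M^{2i+2}.
  \end{align*}
  The ground set is the union of the types $O_i=\{i\}\times\{1,\ldots,k\}$.
  The matroid permits either any $k$ elements or one element for each value of
  the second coordinate.
  In both cases, each $O_i$ is a base.

  Type $i$ has its own $n_i$ targets.
  For $i\geq1$, element $(i,j)$ covers target $j\bmod n_i$, and $C_i(S)$ is the
  number of these targets that $S$ covers.
  An element of type $0$ detects each target of type $0$ independently with
  probability $1/n_0$, which gives the expected coverage
  \begin{align*}
    C_0(S)=n_0\bigl(1-(1-1/n_0)^{|S\cap O_0|}\bigr).
  \end{align*}
  For all $i$, we have $C_i(S)\leq\min\{|S\cap O_i|,n_i\}$.
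  The objective is
  \begin{align*}
    f(S)=\sum_{i=0}^N u_i\bigl(\theta\,|S\cap O_i|+\nu\,C_i(S)\bigr).
  \end{align*}
  This is a nonnegative combination of coverage functions.
  An element of type $i$ has individual value $u_i$ and marginal gains at least
  $\theta u_i$.
  Equality holds when $i\geq1$ and its target is already covered, so the
  curvature is exactly $\nu$.

  \emph{Attacks.}
  Consider $\alpha=k-M$ removals, and call a base \emph{admissible} if it
  satisfies \eqref{eq:attack} for this $\alpha$.
  Any $M$ elements of $O_0$ have $C_0\geq M-\binom{M}{2}/n_0\geq M-1$.
  Since $u_0=1/\theta$, it follows that $\adv^\star_\alpha\geq(M-1)/\theta$.

  Call type $i$ \emph{exposed} if $h_i>\kappa'$.
  Type $0$ is never exposed.
  If any type is exposed, then $\kappa<1$ and hence $d=\theta^2/\kappa$.
  Suppose that a base $A$ has at least $k/M$ elements of an exposed type $i$.
  Because $k/M\geq Mn_i$, some $M$ of them cover the same target.
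  An attacker can leave only those elements, and so
  \begin{align*}
    \frac{\adv_\alpha(A)}{\adv^\star_\alpha}
    \leq\frac{\theta(\theta M+\nu)}{\kappa'(M-1)}.
  \end{align*}
  As $M\to\infty$, the right side tends to $\theta^2/\kappa'<d$.
  Write $\xi_j=|A\cap O_j|/k$.
  For fixed $N$ and all large $M$, every admissible base therefore satisfies
  \begin{align}
    \xi_j<1/M\quad\text{for every exposed type } j.
    \label{eq:exposed}
  \end{align}

  \emph{Random failures.}
  Fix $1\leq i\leq N$, and consider $k-s_i$ random removals.
  Each element survives with probability $s_i/k$, and each pair survives with
  probability at most $(s_i/k)^2$.\footnote{%
    These are the only properties of the removals that we use, and they also
    hold for independent failures with probability $1-s_i/k$.
  }
  In the base $O_i$, each target is covered by $k/n_i$ elements.
  By inclusion--exclusion, the survivors cover at least $s_i-s_i^2/(2n_i)$
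  targets in expectation.
  Thus
  \begin{align}
    \frac{\rnd^\star_{k-s_i}}{s_i}\geq\Bigl(1-\frac1M\Bigr)u_i.
    \label{eq:example_opt}
  \end{align}
  For an arbitrary base $A$, bound $C_j$ by the number of survivors of type $j$
  when $j\geq i$, and by $n_j\leq s_i/M$ when $j<i$.
  This gives
  \begin{align}
    \frac{\rnd_{k-s_i}(A)}{s_i}
    \leq\theta\sum_{j=0}^N\xi_ju_j+\nu\sum_{j=i}^N\xi_ju_j+\frac{N}{\theta M}.
    \label{eq:example_alg}
  \end{align}
  Average \eqref{eq:example_alg} over $i=1,\ldots,N$.
  The coefficient of $\xi_j$ becomes $u_jh_j$.
  This equals $1$ if type $j$ is not exposed and is at most $1/\theta$
  otherwise.
  By \eqref{eq:exposed}, every admissible base satisfies
  \begin{align}
    \frac1N\sum_{i=1}^N\frac{\rnd_{k-s_i}(A)}{s_i}\leq1+\frac{2N}{\theta M}.
    \label{eq:example_average}
  \end{align}

  If a distribution over admissible bases satisfied \eqref{eq:random}, then
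  \eqref{eq:example_opt} and \eqref{eq:example_average} would imply
  \begin{align}
    c\Bigl(1-\frac1M\Bigr)\frac1N\sum_{i=1}^Nu_i\leq1+\frac{2N}{\theta M}.
    \label{eq:contradiction}
  \end{align}
  As $N\to\infty$, the average $\frac1N\sum_{i=1}^Nu_i$ converges to the
  integral \eqref{eq:integral}.
  Since $c>\best(d)$, we can fix $N$ so that $c$ times this average exceeds $1$.
  Then \eqref{eq:contradiction} fails for all large $M$.
\end{proof}

At $d=1-\nu$, the obstruction does not even require uncertainty about the number
of failures.

\begin{corollary}
  \label{cor:corner}
  For $0<\nu<1$ and $c>1-\nu$, there are an instance of curvature $\nu$ and
  numbers $\alpha,\alpha'$ such that every base $A$ with
  $\adv_\alpha(A)\geq(1-\nu)\adv^\star_\alpha$ has
  $\rnd_{\alpha'}(A)<c\cdot\rnd^\star_{\alpha'}$.
\end{corollary}

\begin{proof}
  Use the example with $d=\theta$, so that $\kappa=\theta$, and take
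  $\alpha=k-M$ and $\alpha'=k-s_N$.
  Choose $N$ with $\kappa'=\theta+1/N<\min\{c,1\}$.
  Type $N$ is then exposed.
  By \eqref{eq:exposed}, the right side of \eqref{eq:example_alg} for $i=N$ is
  at most $1+(N+1)/(\theta M)$.
  The right side of \eqref{eq:example_opt} is $(1-1/M)/\kappa'$.
  The quotient of these bounds tends to $\kappa'<c$ as $M\to\infty$.
\end{proof}

This corollary applies to the greedy algorithm and to the algorithm of
\citet{tzoumas}, because a variation of the argument of \citet{corah} shows that
they also attain $1-\nu$ against attacks.
Suppose that $a_1,\ldots,a_b$ are chosen myopically, as bait, and that
$a_{b+1},\ldots,a_k$ complete a base greedily, with marginal gains that ignore
the bait.
Let $\rho_i=\theta f(a_i)$ for $i\leq b$ and
$\rho_i=f(a_i\mid\{a_{b+1},\ldots,a_{i-1}\})$ for $i>b$.
At step $i$, matroid augmentation makes one of the $i$ best elements of $G$
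available, so $\rho_i\geq\theta\omega_i$.
Any subset $S$ of the solution has $f(S)\geq\sum_{a_i\in S}\rho_i$, as one sees
by adding its greedy elements in order and then its bait.
By \eqref{eq:benchmarks}, the solution is $(1-\nu,1-\nu)$-resilient for every
$0\leq b\leq k$.
Its worst-case factor under random removals is therefore exactly $1-\nu$,
whatever the amount of bait.

The second result shows that the limit in Theorem~\ref{thm:limit} is tight.

\begin{theorem}[Matching performance]
  \label{thm:algorithm}
  Let $0<\nu<1$, $0\leq d\leq1-\nu$, and $0<\epsilon<1$.
  For every matroid and every $f$ of curvature at most $\nu$,
  Alg.~\ref{alg:hedge} can be implemented so that its output is
  $(\best(d)-\epsilon,\,d)$-resilient, using a number of oracle calls and
  arithmetic operations polynomial in $|\Omega|$, $1/\epsilon$, and
  $1/(1-\nu)$.
\end{theorem}

\begin{proof}
  \emph{Attacks.}
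  Every base that Alg.~\ref{alg:search} returns is either $G$ or the result of
  line~\ref{line:repair}.
  The weights in that line satisfy $(\theta/\kappa)f(x)\leq z(x)\leq f(x)$.
  Comparing with $G$ by Gale's theorem, the $i$th largest individual value in
  the returned base $A$ is at least $(\theta/\kappa)\omega_i$.
  Now $f\geq\theta w$ and \eqref{eq:benchmarks} give
  \begin{align*}
    \adv_\alpha(A)\geq\frac{\theta^2}{\kappa}\sum_{i>\alpha}\omega_i
    \geq d\cdot\adv^\star_\alpha.
  \end{align*}
  This proves \eqref{eq:attack}, regardless of sampling errors.

  For \eqref{eq:random}, assume until the last step that every estimate is
  accurate to within $\eta$.
  Let $v_s=\max_AZ_s(A)$.
  Every base has $0\leq y_s(A)\leq w(A)\leq1$, and $Z_s(G)\geq\theta$.
  Hence $0\leq\Phi\leq1$ and $\theta\leq v_s\leq1$.

  \emph{Termination of the search.}
  Suppose that a repair changes $A$ to $A'$.
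  From $z(A')\geq z(A)$ we get
  $\theta w(A'\setminus A)\geq\kappa w(A\setminus A')$.
  Couple uniform $s$-subsets $S\subseteq A$ and $S'\subseteq A'$ through a
  bijection that fixes $A\cap A'$.
  Then $g(S')\geq g(S\cap A')\geq g(S)-w(S\setminus A')$, and so
  $y_s(A')\geq y_s(A)-w(A\setminus A')$.
  By \eqref{eq:weights},
  \begin{align*}
    \Phi(A')-\Phi(A)
    \geq\theta w(A'\setminus A)-(\theta+\nu|\mu|)\,w(A\setminus A')\geq0.
  \end{align*}
  Each iteration thus increases $\Phi$ by at least $\eta$.
  The search stops within $1/\eta$ iterations, at a base where no exchange gains
  more than $3\eta$.

  \emph{Value of the search.}
  We claim that $A=\textsc{Search}(\lambda,r)$ satisfies
  \begin{align}
    \sum_s\lambda_sZ_s(A)\geq m_rv_r-3k\eta.
    \label{eq:response}
  \end{align}
  Let $O$ be a base with $Z_r(O)=v_r$, and let $\pi:A\to O$ be Brualdi's
  bijection.
  Fix $s$, and let $S$ be a uniform $s$-subset of $A$.
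  For each $a\in A$, form $U_a$ from $S$ by deleting $a$ if it is present and a
  uniformly random element otherwise.
  Then $U_a\subseteq S$, and by symmetry $U_a$ is a uniform $(s-1)$-subset of
  $A-a$.
  Since $a\in S$ with probability $s/k$,
  \begin{align}
    y_s(A-a+\pi(a))-y_s(A)=\E\bigl[g(\pi(a)\mid U_a)-g(a\mid U_a)\bigr].
    \label{eq:swap}
  \end{align}
  By submodularity, the losses in \eqref{eq:swap} sum to
  \begin{align}
    \sum_{a\in A}\E[g(a\mid U_a)]
    =\frac ks\,\E\sum_{a\in S}g(a\mid S-a)\leq y_s(A).
    \label{eq:losses}
  \end{align}
  For the gains, let $R$ be a uniform $r$-subset of $O$, independent of $S$.
  Take expectations in $g(R)\leq g(S)+\sum_{o\in R}g(o\mid S)$ and multiply by
  $k/r$.
  Together with $U_a\subseteq S$, this gives
  \begin{align}
    \sum_{a\in A}\E[g(\pi(a)\mid U_a)]
    \geq\E\sum_{o\in O}g(o\mid S)
    \geq y_r(O)-\frac sr\,y_s(A).
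    \label{eq:gains}
  \end{align}
  Summing the changes in $\Phi$ over the $k$ exchanges, of which those with
  $\pi(a)=a$ contribute zero, we obtain from
  \eqref{eq:swap}--\eqref{eq:gains} that
  \begin{align*}
    3k\eta\geq\theta\bigl(w(O)-w(A)\bigr)
    +\nu\sum_s\mu_s\Bigl(y_r(O)-\Bigl(1+\frac sr\Bigr)y_s(A)\Bigr).
  \end{align*}
  Rearranging and applying \eqref{eq:weights},
  \begin{align*}
    \sum_s\lambda_sZ_s(A)+3k\eta
    &\geq\theta w(O)+\nu|\mu|\,y_r(O)\\
    &=m_rZ_r(O)+\theta\nu(1-|\mu|)\bigl(w(O)-y_r(O)\bigr).
  \end{align*}
  The last term is nonnegative, which proves \eqref{eq:response}.

  \emph{Choice of $r$.}
  Next, every probability vector $\lambda$ and nonnegative vector $V$ satisfy
  \begin{align}
    \max_r m_rV_r\geq\best(d)\sum_s\lambda_sV_s.
    \label{eq:choice}
  \end{align}
  The reason is that $\frac{r}{r+s}+\frac{s}{s+r}=1$, so the numbers $P_r$
  behave like scores in a tournament.
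  In particular, they obey a weighted form of the inequalities of
  \citet{landau}: for any $J\subseteq\{1,\ldots,k\}$, with
  $\lambda(J)=\sum_{r\in J}\lambda_r$,
  \begin{align*}
    \sum_{r\in J}\lambda_rP_r
    \geq\sum_{r,s\in J}\lambda_r\lambda_s\frac{r}{r+s}
    =\frac{\lambda(J)^2}{2}.
  \end{align*}
  For $q\in[0,1]$, take $J=\{r:P_r<q\}$.
  Writing $(x)_+=\max\{x,0\}$, we get
  \begin{align}
    \sum_r\lambda_r(q-P_r)_+
    \leq q\lambda(J)-\frac{\lambda(J)^2}{2}
    \leq\frac{q^2}{2}=\int_0^1(q-t)_+\,dt.
    \label{eq:hinge}
  \end{align}
  The function $\varphi$ is continuous, convex, and nonincreasing on $[0,1]$.
  Its piecewise linear interpolants converge uniformly, and each is a constant
  plus a nonnegative combination of the functions $(q-t)_+$.
  Since $P_r\in[0,1]$, \eqref{eq:hinge} and \eqref{eq:integral} imply
  \begin{align*}
    \sum_r\frac{\lambda_r}{m_r}=\sum_r\lambda_r\varphi(P_r)
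    \leq\int_0^1\varphi(t)\,dt=\frac{1}{\best(d)}.
  \end{align*}
  Now \eqref{eq:choice} follows from
  $\sum_s\lambda_sV_s\leq(\max_rm_rV_r)\sum_s\lambda_s/m_s$.

  \emph{The upper bounds.}
  We show by induction that $V_s\geq v_s$ for all $s$ throughout
  Alg.~\ref{alg:hedge}.
  This is true initially.
  While it holds, clipping does not increase the error in $\widehat Z_s$, and
  $m_rV_r\geq\theta^2$.
  At a rejection, \eqref{eq:response} gives
  \begin{align*}
    m_rv_r\leq\sum_s\lambda_s\widehat Z_s+4k\eta
    <(1-\delta)m_rV_r+\frac{\delta\theta^2}{2}
    \leq\Bigl(1-\frac\delta2\Bigr)m_rV_r.
  \end{align*}
  The new $V_r$ is therefore still at least $v_r$.
  Because $v_r\geq\theta$, there are at most $(2k/\delta)\ln(1/\theta)$
  rejections in total.

  \emph{The mixture.}
  At the $\tau$th acceptance, let $p^\tau$ be the current value of $p$, and let
  $\ell^\tau_s=\widehat Z_s/V_s\in[0,1]$.
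  Since $p_s=\lambda_sV_s/\sum_j\lambda_jV_j$, the acceptance test and
  \eqref{eq:choice} give
  \begin{align*}
    \sum_sp^\tau_s\ell^\tau_s
    =\frac{\sum_s\lambda_s\widehat Z_s}{\sum_s\lambda_sV_s}
    \geq(1-\delta)\best(d).
  \end{align*}
  For any sequence of vectors $\ell^\tau\in[0,1]^k$, the regret bound for
  exponential weights~\citep[Theorem~2.2]{cesabianchi} states that
  \begin{align*}
    \sum_{\tau=1}^T\sum_sp^\tau_s\ell^\tau_s
    \leq\min_s\sum_{\tau=1}^T\ell^\tau_s+\frac{\ln k}{\delta}+\frac{\delta T}{8}.
  \end{align*}
  Also, $V_s\geq v_s\geq\theta$ implies
  $Z_s(A_\tau)/v_s\geq\ell^\tau_s-\eta/\theta\geq\ell^\tau_s-\delta/8$.
  Combining these bounds and using $\best(d)\leq1$, we have for every $s$
  \begin{align}
    \frac1T\sum_{\tau=1}^T\frac{\rnd_{k-s}(A_\tau)}{\rnd^\star_{k-s}}
    =\frac1T\sum_{\tau=1}^T\frac{Z_s(A_\tau)}{v_s}
    \geq\best(d)-3\delta.
    \label{eq:mixture}
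  \end{align}

  \emph{Sampling.}
  The bounds on iterations above give an explicit polynomial bound $Q$ on the
  number of estimates used, as long as the estimates are accurate.
  We stop and return $G$ if the algorithm asks for more than $Q$.
  Each estimate is accurate if the at most $2k$ values $y_s$ that it involves
  are known to within $\eta/2$.
  Each $y_s$ is the mean of a random variable in $[0,k]$ that we can sample with
  one evaluation of $f$.
  By Hoeffding's inequality, $O\bigl((k/\eta)^2\ln(kQ/\delta)\bigr)$ fresh
  samples per value make all estimates accurate with probability at least
  $1-\delta$.
  The exceptional event lowers the expected ratio in \eqref{eq:mixture} by at
  most $\delta$.
  This proves \eqref{eq:random} with $c=\best(d)-4\delta=\best(d)-\epsilon$.
\end{proof}

\section{Conclusion}

The myopic bound lies at one end of an exact trade-off.
Keeping the factor $1-\nu$ against attacks rules out any better worst-case
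factor against random failures.
Accepting $(1-\nu)^2$ against attacks permits an expected factor that decays
only logarithmically in $1/(1-\nu)$.

Some questions remain open.
Our algorithm meets \eqref{eq:random} in expectation, and we do not know whether
a single base always attains the same curve for all $\alpha$ at once.
For $d>1-\nu$, we show only that $c$ cannot exceed $1-\nu$.
Finally, our examples use large teams in which a small fraction of the elements
survive, so better guarantees may hold when most elements are known to survive.

\end{document}
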